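# Straight flows between distributions on Riemannian manifolds: existence, regularity and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous normalizing flow on a Riemannian manifold is *straight* if its trajectories are constant-speed geodesics. One geodesic Euler step integrates such a flow exactly. The usual candidate comes from quadratic optimal transport, but that map can be discontinuous for smooth positive densities as soon as one sectional curvature is negative. We prove that, nevertheless, any two smooth positive densities on any closed connected Riemannian manifold are joined by a smooth straight flow. The flow is the unique minimizer of an energy in which the squared speed is replaced by $\varepsilon\log\cosh(\text{speed}/\varepsilon)$, with $\varepsilon$ depending only on the manifold. In particular, optimal transport for the log-cosh of the distance is smooth without any assumption on curvature, topology or the cut locus. Densities of class $C^{k,\alpha}$, $k\ge2$, give a velocity field of class $C^{k+1,\alpha}$. The flows are parameterized by a convex set of scalar potentials. Approximating the potential by neural networks with $O(N^d)$ neurons yields an exactly straight, invertible, one-step generator with Kullback–Leibler error $O(N^{-2k}\log^4N)$.

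## 1 Introduction

Many distributions that one wishes to learn or sample live on a curved space: directions, rotations, molecular conformations, or points on a surface. A continuous normalizing flow on a Riemannian manifold $M$ represents such a target $\nu$ by moving a source $\mu$ along the ODE

$$
\partial_tX(x,t)=f(X(x,t),t),\qquad X(x,0)=x. \tag{1.1}
$$

The velocity field $f$ is chosen so that $X(\cdot,1)_\sharp\mu=\nu$ (Mathieu and Nickel, 2020; Chen and Lipman, 2024). If $f$ is Lipschitz, the resulting generator is invertible and its density is given by a change of variables.

Each sample requires a numerical solution of (1.1). This is cheapest when the flow is *straight*, meaning that its acceleration vanishes:

$$
\partial_tf+\nabla_ff=0. \tag{1.2}
$$

Then $X(x,t)=\exp_x(tf(x,0))$, and the geodesic Euler scheme is exact for every step size, both forward and backward in time. Rectified flow (Liu et al., 2023) and training with optimal transport couplings are designed to approach such fields.

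In flat space, the regularity theory of optimal transport guarantees that there is a smooth straight flow to approach. On a manifold this guarantee is lost. The quadratic optimal map still exists and moves mass along geodesics (McCann, 2001). However, if a single sectional curvature is negative at a single point, the map is discontinuous for some smooth positive densities (Loeper, 2009). It is then not the flow map of any Lipschitz field. This applies, for example, to every closed surface of positive genus embedded in $\mathbb R^3$. The construction of Moser (1965) always gives a smooth flow, but its trajectories are generally not geodesics.

This leaves three questions. First, does a smooth straight flow exist between arbitrary smooth positive densities, or can the geometry of $M$ prevent it? Second, is there a training energy that selects such a flow? Third, can neural networks approximate it while keeping straightness and invertibility?

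We show that on every closed connected manifold the flow exists, an energy selects it, and networks approximate it. The idea is that any strictly convex function of the speed produces constant-speed geodesics, so this function can be chosen to obtain regularity. Whatever the curvature, the Hessian of the distance strictly decreases in the transverse directions as the far endpoint recedes along a geodesic. For the log-cosh function with a small scale parameter, this decrease dominates all curvature terms in the associated Monge–Ampère equation.

### 1.1 Contributions

- *Existence of straight flows.* Any two smooth positive densities on a closed connected Riemannian manifold are joined by a smooth solution of (1.1)–(1.2) (Theorem 5.2).

- *A regular transport cost on every manifold.* For $\varepsilon\le\varepsilon_0(M)$, the Hessian of the cost $\varepsilon\log\cosh(\operatorname{dist}/\varepsilon)$ is strictly concave in the momentum, uniformly up to the conjugate locus (Proposition 4.2). As a result, its optimal maps between smooth positive densities are smooth diffeomorphisms.

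- *Regularity of the velocity field.* We bound the $C^{k+1,\alpha}$ norm of $f$ in terms of the $C^{k,\alpha}$ norms and lower bounds of the densities (Theorem 5.2).

- *Energy regularization and a convex model class.* The flow uniquely minimizes the log-cosh energy and inherits every isometric symmetry of the densities (Corollary 5.3). The potentials that generate these flows form a convex set (Corollary 4.3).

- *Neural network approximation.* We obtain rates in Kullback–Leibler (KL) divergence for one-step generators whose flows are exactly straight (Theorem 6.2).

### 1.2 Related work

On convex Euclidean domains, Marzouk et al. (2025) construct zero-acceleration velocity fields by inverting the space-time interpolation of a transport map, and derive regularity and approximation bounds from this representation. We pass from a map to its velocity field in the same way. Tsimpos et al. (2026) study existence of straight flows in $\mathbb R^d$ under the additional requirement that they arise from a process with independent endpoints.

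On manifolds, Sei (2013) builds statistical models from exponential maps of gradients on the sphere, and Rezende et al. (2020) use them as normalizing flows. Cohen et al. (2021) approximate quadratic optimal maps on general compact manifolds using nonsmooth potentials. Rozen et al. (2021) obtain universal models from Moser's flow. Jia et al. (2026) bound a straightness defect for iterated rectification on the sphere, assuming that every iterate is rectifiable. Zhong et al. (2026) and Nurgulan et al. (2026) learn one-step maps directly, without requiring a straight flow. To our knowledge, smooth straight flows between all smooth positive densities were previously known only on closed manifolds with special geometry, namely those for which optimal transport had been proved regular.

That regularity theory rests on the condition of Ma, Trudinger and Wang (2005), a weak form of which is necessary (Loeper, 2009). For the quadratic cost, smoothness is known on flat tori (Cordero-Erausquin, 1999), spheres (Loeper, 2011) and products of spheres (Figalli et al., 2013). There are further results for nearly spherical manifolds (Delanoë and Ge, 2010), and for manifolds that satisfy the condition and have nonfocal cut locus (Loeper and Villani, 2010). Positive curvature alone does not suffice (Kim, 2008).

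The closest precedents for changing the cost are the following. Lee and Li (2012) find functions of the distance that satisfy the Ma–Trudinger–Wang condition in *constant* curvature, including negative curvature. Li et al. (2014) study the cost $\sqrt{\varepsilon^2+|x-y|^2}$ in $\mathbb R^d$. Our result allows arbitrary variable curvature and conjugate points, and gives global smoothness.

Several of our tools are adapted from this literature. The second-derivative estimate follows the maximum principle strategy of Ma et al. (2005), and the continuity method follows Delanoë (2004). Concavity of the cost Hessian is the cross-curvature condition of Kim and McCann (2010). Its link with convex sets of potentials is due to Figalli et al. (2011) and Sei (2013). Our change of variables near conjugate points is related to the symplectic treatment of Castelpietra and Rifford (2010).

## 2 Preliminaries

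### 2.1 Notation and definitions

**Manifolds and norms.** Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$ and diameter $r_M$. Measures are identified with their densities with respect to volume. Hölder norms refer to a fixed finite atlas. We write $|\cdot|$ for Euclidean and Frobenius norms. Symmetric matrices are ordered as quadratic forms, and in matrix expressions a scalar stands for that multiple of $I$.

**Jacobi matrices.** Fix $v\in T_xM$. Identify the tangent spaces along $\gamma(t)=\exp_x(tv)$ with $T_xM$ by parallel transport. Let $J_0,J_1$ be the matrix solutions of the Jacobi equation $J''+R(J,\dot\gamma)\dot\gamma=0$ with

$$
J_0(0)=J_1'(0)=I,\qquad J_0'(0)=J_1(0)=0.
$$

Set $\mathsf C(x,v)=J_0(1)$ and $\mathsf S(x,v)=J_1(1)$. These depend smoothly on $(x,v)\in TM$, and we often omit $x$. They equal $I$ at $v=0$ and satisfy $\mathsf Cv=\mathsf Sv=v$. By rescaling, $J_0(t)=\mathsf C(tv)$ and $J_1(t)=t\,\mathsf S(tv)$.

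The fundamental matrix of the Jacobi equation is symplectic. Hence the $d\times2d$ matrix $(\mathsf C\ \ \mathsf S)$ has rank $d$, and

$$
\mathsf C\mathsf S^\top=\mathsf S\mathsf C^\top,\qquad J_1^\top J_1'=J_1'^\top J_1,\qquad J_1^\top J_0'-J_1'^\top J_0=-I. \tag{2.1}
$$

For a $C^1$ vector field $v$, the map $T_t(x)=\exp_x(tv(x))$ has differential

$$
\mathrm dT_t=\mathsf C(tv)+t\,\mathsf S(tv)\nabla v. \tag{2.2}
$$

See Villani (2009, Chapter 14) for this standard calculus.

**Nonconjugate velocities.** Define the open set

$$
\mathcal N=\{(x,v):\det\mathsf S(x,tv)>0\text{ for all }t\in[0,1]\},
$$

and let $\mathcal N_0=\mathcal N\cap\{|v|\le r_M\}$. On $\mathcal N$, put $Q=\mathsf S^{-1}\mathsf C$. This matrix is symmetric and satisfies $Qv=v$. Before the cut locus it is the Hessian at $x$ of $\frac12\operatorname{dist}(\cdot,\exp_xv)^2$. By (2.1) we have $(J_1^{-1}J_0)'=-J_1^{-1}J_1^{-\top}$, that is,

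$$
\frac{d}{dt}\,\frac{Q(tv)}{t}=-\frac1{t^2}\,\mathsf S(tv)^{-1}\mathsf S(tv)^{-\top}<0,\qquad 0<t\le1. \tag{2.3}
$$

### 2.2 Problem setup

**Assumption 2.1 (densities).** For an integer $k\ge2$, some $\alpha\in(0,1)$ and constants $L_1,L_2>0$, the probability densities $\mu$ and $\nu$ have $C^{k,\alpha}(M)$ norm at most $L_1$ and are bounded below by $L_2$.

We seek a $C^1$ field $f$ on $M\times[0,1]$ that satisfies (1.2) and whose flow $X_f$ satisfies $X_f(\cdot,1)_\sharp\mu=\nu$. We will obtain it from the strictly convex function

$$
\ell(r)=\varepsilon\log\cosh(r/\varepsilon),\qquad \ell'(r)=\tanh(r/\varepsilon).
$$

A velocity $v$ has momentum $p=\ell'(|v|)\,v/|v|$, which lies in the open unit ball. For $|p|<1$ we write

$$
s=|p|,\qquad \omega=\frac ps,\qquad \tau=\operatorname{artanh}s,\qquad a=\frac s\tau,\qquad b=1-s^2 .
$$

The velocity with momentum $p$, and its derivative in $p$, are given by

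$$
V(p)=\varepsilon\tau\omega,\qquad DV(p)^{-1}=\frac1\varepsilon\Big(aI+(b-a)\,\omega\omega^\top\Big). \tag{2.4}
$$

The functions $V$, $a$ and $(b-a)\omega\omega^\top$ extend smoothly to $p=0$. We have $0<a,b\le1$.

## 3 Structure of straight flows generated by a potential

### 3.1 Jacobi matrices near the conjugate locus

The matrix $Q$ is unbounded near conjugate points. We first replace it by a matrix that remains smooth there.

**Lemma 3.1.** *There is a constant $K\ge2$, depending only on $M$, such that $Q\le K-1$ on $\mathcal N_0$ and the following hold.*

1. *The matrix $G=K\mathsf S-\mathsf C$ has positive determinant on the compact set $\overline{\mathcal N_0}$. Hence $B=G^{-1}\mathsf S$ is smooth in a neighborhood of that set.*
2. *On $\mathcal N_0$ we have $B=(K-Q)^{-1}$, $0<B\le1$ and $Bv=v/(K-1)$.*
3. *For every $\Lambda\ge0$, the set $\{(x,v)\in\mathcal N_0:Q\ge-\Lambda\}$ is compact.*

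*Proof.* Choose $t_0\in(0,1]$ with $t_0r_M$ smaller than the injectivity radius. By (2.3), $Q(v)\le Q(t_0v)/t_0$ on $\mathcal N_0$. The right side is bounded, which gives $K$.

On $\mathcal N_0$ we have $G=\mathsf S(K-Q)$. This proves the second statement and shows that $\det G>0$ there. It also gives, for every vector $\xi$,

$$
|\mathsf S^\top\xi|\le|G^\top\xi|,\qquad |\mathsf C^\top\xi|\le(K+1)|G^\top\xi| .
$$

These inequalities persist on the closure. Since $(\mathsf C\ \ \mathsf S)$ has rank $d$, the matrix $G$ is invertible on $\overline{\mathcal N_0}$. The first statement follows.

Finally, suppose that $Q(v)\ge-\Lambda$. By (2.3), $Q(tv)\ge tQ(v)\ge-\Lambda$ for $t\in[0,1]$. Therefore

$$
\det\mathsf S(tv)=\det G(tv)\det B(tv)\ge(K+\Lambda)^{-d}\min_{\overline{\mathcal N_0}}\det G>0 .
$$

Every limit of such points thus lies in $\mathcal N_0$, where $Q$ is continuous. ∎

### 3.2 Admissible potentials

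Let $\mathcal P$ and $\mathcal P_0$ consist of the pairs $(x,p)$ with $|p|<1$ for which $(x,V(p))$ lies in $\mathcal N$ and $\mathcal N_0$, respectively. On $\mathcal P$ define

$$
A(x,p)=DV(p)^{-1}Q(x,V(p))=\frac1\varepsilon\Big(aQ+(b-a)\,\omega\omega^\top\Big). \tag{3.1}
$$

The two factors commute, because $Q$ preserves $\mathbb R\omega$ and $\omega^\perp$, and $DV$ is a scalar on each of these spaces. So $A$ is symmetric. It is the Hessian of the cost $\ell(\operatorname{dist})$ expressed in the momentum.

On $\mathcal P_0$ we have $|p|\le\tanh(r_M/\varepsilon)<1$, so $DV$ is bounded there. Lemma 3.1 then gives

$$
A\le K/\varepsilon\ \text{ on }\mathcal P_0,\qquad \{(x,p)\in\mathcal P_0:A\ge-\Lambda\}\ \text{ is compact for every }\Lambda\ge0. \tag{3.2}
$$

**Definition 3.2.** A function $u\in C^2(M)$ is *admissible* if, for every $x\in M$,

$$
(x,\nabla u(x))\in\mathcal P\qquad\text{and}\qquad w(x):=\nabla^2u(x)+A(x,\nabla u(x))>0 .
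$$

We then write $v=V(\nabla u)$, $T^u_t(x)=\exp_x(tv(x))$ and $T^u=T^u_1$.

Admissibility is an open condition in $C^2(M)$, and $u=0$ satisfies it. Although the condition is pointwise, it has global consequences.

**Proposition 3.3.** *Let $u$ be admissible.*

1. *Each $T^u_t$, $t\in[0,1]$, is a $C^1$ diffeomorphism. The field $f^u(\cdot,t)=(\partial_tT^u_t)\circ(T^u_t)^{-1}$ is $C^1$, satisfies (1.2), and has flow $T^u_t$. Moreover,*
$$
\det\mathrm dT^u=\det\mathsf S(v)\,\det DV(\nabla u)\,\det w. \tag{3.3}
$$
2. *The curve $t\mapsto T^u_t(x)$ is the unique minimizing geodesic from $x$ to $T^u(x)$. In particular, $(x,\nabla u(x))\in\mathcal P_0$.*
3. *For every probability measure $\mu$, the map $T^u$ induces the unique optimal coupling of $\mu$ and $T^u_\sharp\mu$ for the cost $\ell(\operatorname{dist})$.*

*Proof.* The map $V$ commutes with parallel transport, so $\nabla v=DV\,\nabla^2u$. For $t\in(0,1]$, formula (2.2) becomes

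$$
\mathrm dT^u_t=t\,\mathsf S(tv)\,DV\Big(DV^{-1}\,\frac{Q(tv)}t+\nabla^2u\Big). \tag{3.4}
$$

Here $DV=DV(\nabla u)$ commutes with $Q(tv)$. By (2.3), the last factor is therefore symmetric and at least $w$. This proves (3.3) and shows that $T^u_t$ is a local diffeomorphism.

A local diffeomorphism of a closed connected manifold is a covering map. Since $T^u_t$ is homotopic to the identity, it is surjective on the fundamental group, so the covering has one sheet. Thus $(x,t)\mapsto(T^u_t(x),t)$ is a $C^1$ diffeomorphism of $M\times[0,1]$. The vector $\partial_tT^u_t(x)$ is the geodesic flow applied to $v(x)$, and so it is $C^1$ in $(x,t)$. Hence $f^u$ is $C^1$. Its trajectories are geodesics, which is (1.2).

Fix $y\in M$, and let $x$ minimize $u+\ell(\operatorname{dist}(\cdot,y))$. Let $v'$ be the initial velocity of any minimizing geodesic $[0,1]\to M$ from $x$ to $y$. We claim that $v'=v(x)$.

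If $x=y$, the function $\ell(\operatorname{dist}(\cdot,y))$ has zero gradient at $x$. Then $\nabla u(x)=0$ and $v(x)=0=v'$.

If $x\ne y$, take a point $y'\ne x$ on the geodesic close to $x$. The function $\operatorname{dist}(\cdot,y')+\operatorname{dist}(y',y)$ is smooth near $x$, touches $\operatorname{dist}(\cdot,y)$ from above at $x$, and has gradient $-v'/|v'|$ there. Since $\ell$ is increasing, minimality gives $\nabla u(x)=\ell'(|v'|)v'/|v'|$. This proves the claim.

It follows that $T^u(x)=y$. As $T^u$ is bijective, the minimizer is exactly $(T^u)^{-1}(y)$, and every $x$ arises in this way. This proves the second statement.

Let $\psi(y)$ be the minimum value above. Then

$$
\ell(\operatorname{dist}(x,y))\ge\psi(y)-u(x),
$$

with equality if and only if $y=T^u(x)$. Integrating against an arbitrary coupling proves the third statement. ∎

## 4 Concavity in the momentum

We now show that $p\mapsto A(x,p)$ is strictly concave when $\varepsilon$ is small. At distances of order $\varepsilon$ this follows from the flat case. At larger distances it follows from (2.3).

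### 4.1 The flat case

**Lemma 4.1.** *For every $\xi\in\mathbb R^d\setminus\{0\}$, the function*

$$
\Psi_0(p)=a|\xi|^2+(b-a)\langle\omega,\xi\rangle^2
$$

*has negative definite Hessian at every point of the open unit ball.*

For $d=3$, $\Psi_0$ is a Kubo–Mori variance in the qubit state with Bloch vector $p$, and non-strict concavity is an instance of the theorem of Lieb (1973). We give an elementary proof that includes strictness.

*Proof.* Primes denote derivatives along a line with direction $\eta$. For an affine vector function $y$ and a smooth positive function $g$,

$$
\Big(\frac{|y|^2}{g}\Big)''=\frac2g\,\Big|y'-\frac{g'}{g}\,y\Big|^2-\frac{|y|^2g''}{g^2}. \tag{4.1}
$$

In particular, $|y|^2/g$ is convex when $g$ is concave.

Now define $g$ by $a=1-s^2/g$. It is smooth and radial, with $g(0)=3$. For $N\ge1$ set

$$
g_{N,N}=2N+1,\qquad g_{n,N}=2n+1-\frac{(n+1)^2|p|^2}{g_{n+1,N}}\quad(1\le n<N).
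$$

Downward induction and (4.1) show that $g_{n,N}$ is concave and $g_{n,N}\ge n$ on the unit ball. By the continued fraction (A.1), $g_{1,N}\to g$ pointwise. Hence $g$ is concave and $g\ge1$.

Normalize $|\xi|=1$. Write $p=p_1\xi+\bar p$ and $\eta=\eta_1\xi+\bar\eta$, with $\bar p,\bar\eta\perp\xi$. Then $\Psi_0=1-p_1^2-|\bar p|^2/g$, and (4.1) gives

$$
-\Psi_0''\ge2\eta_1^2+\frac2g\,|\bar\eta-\lambda\bar p|^2,\qquad\lambda=\frac{g'}g .
$$

If the right side vanishes, then $\eta=\lambda\bar p$. A concave radial function satisfies $\nabla g=-\kappa p$ for some $\kappa\ge0$. Thus $\lambda=-\kappa\lambda|\bar p|^2/g$, which forces $\lambda=0$ and $\eta=0$. ∎

### 4.2 General manifolds

To obtain estimates that are uniform up to the conjugate locus, we write $A$ as a minimum of smooth functions. For $\xi,\zeta\in T_xM$, set

$$
\begin{aligned}
q(v)&=K|\xi|^2-2\langle\xi,\zeta\rangle+\langle B(x,v)\zeta,\zeta\rangle,\\
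\Psi(x,p;\xi,\zeta)&=a\,q(V(p))+(b-a)\langle\omega,\xi\rangle^2 .
\end{aligned}
$$

Where $B>0$, we have $Q=K-B^{-1}$ and hence $q-\langle Q\xi,\xi\rangle=|B^{1/2}\zeta-B^{-1/2}\xi|^2$. Therefore, near each point of $\mathcal P_0$,

$$
\varepsilon\langle A\xi,\xi\rangle\le\Psi,\qquad\text{with equality when }\xi=B\zeta. \tag{4.2}
$$

By Lemma 3.1, $\Psi$ is smooth in a neighborhood of the compact set $\overline{\mathcal P_0}$.

**Proposition 4.2.** *There are $\varepsilon_0,c_0>0$, depending only on $M$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $(x,p)\in\mathcal P_0$ and $\xi=B(x,V(p))\zeta$. Then, for all $\eta\in T_xM$,*

$$
D_p^2\Psi(x,p;\xi,\zeta)[\eta,\eta]\le-c_0|\eta|^2|\zeta|^2 ,
$$

*where $\xi$ and $\zeta$ are held fixed in the differentiation.*

*Proof.* In this proof, $c,C>0$ depend only on $M$, and in particular not on $\varepsilon$. Primes denote derivatives along $p+\theta\eta$ at $\theta=0$. In Steps 1 and 2 we find $\tau_0=\tau_0(M)\ge1$ such that the claim holds whenever $\tau\ge\tau_0$, for every $\varepsilon$. Step 3 treats $\tau\le\tau_0$.

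**Step 1: estimates in polar coordinates.** Let $\tau\ge1$, so that $s^2\ge1/2$. Put $r=\varepsilon\tau\le r_M$, and let $\omega_0$ be the direction of the given $p$. Since $B\omega_0=\omega_0/(K-1)$ and $B$ is symmetric, we have orthogonal decompositions

$$
\xi=\xi_0\omega_0+\xi_\perp,\qquad \zeta=(K-1)\xi_0\omega_0+\zeta_\perp,\qquad \eta=\eta_0\omega_0+\eta_\perp,
$$

with $\xi_\perp=B\zeta_\perp$. Write $z=|\zeta_\perp|$ and $m=|\eta_\perp|$. Then $|\xi_\perp|\le z$, $|\xi|\le|\zeta|$, and $|\zeta|^2=(K-1)^2\xi_0^2+z^2$.

Regarding $(r,\omega)$ as independent polar coordinates, define

$$
n(r,\omega)=q(r\omega)-\langle\omega,\xi\rangle^2,\qquad h(r,\omega)=\frac{n(r,\omega)}r .
$$

Since $a=\varepsilon s/r$,

$$
\Psi=b\,\langle\omega,\xi\rangle^2+\varepsilon s\,h(r,\omega). \tag{4.3}
$$

All derivatives of $n$ of order at most two are bounded by $C|\zeta|^2$, by Lemma 3.1. Some of them satisfy better bounds. Along the ray $\omega=\omega_0$ the longitudinal terms cancel, leaving

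$$
n(r,\omega_0)=K|\xi_\perp|^2-2\langle\xi_\perp,\zeta_\perp\rangle+\langle B(r\omega_0)\zeta_\perp,\zeta_\perp\rangle .
$$

Hence $|n|+|n_r|+|n_{rr}|\le Cz^2$ at the given point.

Next, differentiate the identity $\langle B(r\omega)\omega,\omega\rangle=1/(K-1)$ tangentially to the sphere. This gives $\langle(\partial_\omega B)\omega_0,\omega_0\rangle=0$ along the ray. Also $|\partial_\omega\langle\omega,\xi\rangle^2|\le2|\xi_0|z$ at $\omega_0$. Hence $|n_\omega|+|n_{r\omega}|\le Cz|\zeta|$.

Since $r\le r_M$, these bounds imply

$$
|h_{rr}|\le\frac{Cz^2}{r^3},\qquad |h_{r\omega}|\le\frac{Cz|\zeta|}{r^2},\qquad |h|+|h_\omega|+|h_{\omega\omega}|\le\frac{C|\zeta|^2}{r}. \tag{4.4}
$$

The first radial derivative has a sign. At the given point, $n=\langle Q\xi_\perp,\xi_\perp\rangle$. Because $B_r=BQ_rB$, we also have $n_r=\langle Q_r\xi_\perp,\xi_\perp\rangle$ there. Equation (2.3) at $t=1$ reads $rQ_r-Q=-\mathsf S^{-1}\mathsf S^{-\top}$. Using $\mathsf S=GB$, we get

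$$
h_r=-\frac{|\mathsf S^{-\top}\xi_\perp|^2}{r^2}=-\frac{|G^{-\top}\zeta_\perp|^2}{r^2}\le-\frac{cz^2}{r^2}. \tag{4.5}
$$

**Step 2: large $\tau$.** Along the line,

$$
s'=\eta_0,\qquad s''=\frac{m^2}s,\qquad \omega'=\frac{\eta_\perp}s,\qquad |\omega''|\le C|\eta|^2,
$$

$$
b'=-2s\eta_0,\qquad b''=-2|\eta|^2,\qquad r'=\frac{\varepsilon\eta_0}b,\qquad r''=\varepsilon\Big(\frac{2s\eta_0^2}{b^2}+\frac{m^2}{sb}\Big).
$$

For the first term of (4.3), this gives

$$
\begin{aligned}
\big(b\langle\omega,\xi\rangle^2\big)''
&\le-2|\eta|^2\xi_0^2-8\eta_0\xi_0\langle\eta_\perp,\xi_\perp\rangle+Cb|\eta|^2|\zeta|^2\\
&\le|\eta|^2\big(-\xi_0^2+4z^2+Cb|\zeta|^2\big),
\end{aligned} \tag{4.6}
$$

where we used $2|\eta_0|m\le|\eta|^2$ and $4|\xi_0|z\le\xi_0^2+4z^2$.

For the second term, recall that $\varepsilon/r=1/\tau$. The last bound in (4.4) controls every term with no radial derivative of $h$, so

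$$
\varepsilon(sh)''\le\varepsilon sh_rr''+2\varepsilon s'h_rr'+\varepsilon|h_{rr}|r'^2+2\varepsilon|h_{r\omega}||r'||\omega'|+\frac C\tau|\eta|^2|\zeta|^2 .
$$

The term $2\varepsilon s'h_rr'$ is nonpositive, since $s'r'\ge0$. By (4.4), (4.5) and $2s^2\ge1$,

$$
\varepsilon sh_rr''\le-\frac{cz^2}{\tau^2}\Big(\frac{\eta_0^2}{b^2}+\frac{m^2}b\Big),\qquad
\varepsilon|h_{rr}|r'^2\le\frac{Cz^2\eta_0^2}{\tau^3b^2},
$$

$$
2\varepsilon|h_{r\omega}||r'||\omega'|\le\frac{Cz|\zeta||\eta_0|m}{\tau^2b}\le\frac{Cz^2\eta_0^2}{\tau^3b^2}+\frac{C}{\tau}|\zeta|^2m^2 .
$$

For large $\tau$, half of the negative term absorbs the two terms containing $\tau^{-3}$. Adding (4.6) and using $b\le1$, we obtain

$$
\Psi''\le|\eta|^2\Big(-\xi_0^2-\Big(\frac{c}{2\tau^2b}-4\Big)z^2+C\Big(b+\frac1\tau\Big)|\zeta|^2\Big).
$$

Now $\tau^2b=\tau^2/\cosh^2\tau\to0$ as $\tau\to\infty$, and $|\zeta|^2\le K^2(\xi_0^2+z^2)$. So there is $\tau_0=\tau_0(M)\ge1$ such that

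$$
\Psi''\le-\frac{|\eta|^2|\zeta|^2}{2K^2}\qquad\text{for }\tau\ge\tau_0 .
$$

**Step 3: bounded $\tau$.** On the ball $|p|\le\tanh\tau_0$, write

$$
\Psi=\Psi_0+a\,\big(q\circ V-|\xi|^2\big).
$$

On this ball, $a$ has bounded $C^2$ norm and $V$ has $C^2$ norm at most $C\varepsilon$. Hence the first and second derivatives of $q\circ V$ are at most $C\varepsilon|\zeta|^2$ for $\varepsilon\le1$.

For small $\varepsilon$ we have $|Q-I|\le C\varepsilon$ at the given point. There, $q\circ V-|\xi|^2=\langle(Q-I)\xi,\xi\rangle$ has absolute value at most $C\varepsilon|\zeta|^2$, and $|\zeta|=|(K-Q)\xi|\le K|\xi|$. Lemma 4.1 and compactness now give

$$
\Psi''\le-c|\eta|^2|\xi|^2+C\varepsilon|\eta|^2|\zeta|^2\le-\Big(\frac c{K^2}-C\varepsilon\Big)|\eta|^2|\zeta|^2 .
$$

Choosing $\varepsilon_0$ small completes the proof. ∎

For the rest of the paper, we fix $\varepsilon\in(0,\varepsilon_0]$.

**Corollary 4.3.** *The admissible potentials form a convex open subset of $C^2(M)$.*

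*Proof.* By (4.2) and Proposition 4.2, $D_p^2A[\eta,\eta]\le0$ on $\mathcal P_0$.

We claim that each fiber of $\mathcal P_0$ is convex. The fiber is star-shaped about $0$ and relatively open in the closed ball of radius $\tanh(r_M/\varepsilon)$. Take two of its points $p_0,p_1$, and choose $\Lambda\ge0$ with $A\ge-\Lambda$ on the segments $[0,p_0]$ and $[0,p_1]$. Consider the set of $\lambda\in[0,1]$ for which $[\lambda p_0,\lambda p_1]$ lies in the fiber. This set contains $0$ and is open. Concavity gives $A\ge-\Lambda$ on each such segment, so the set is also closed by (3.2). It therefore contains $1$, which proves the claim.

Gradients of admissible potentials lie in $\mathcal P_0$ by Proposition 3.3. The claim and the concavity of $A$ show that both conditions of Definition 3.2 are preserved under convex combinations. ∎

## 5 Existence and regularity of the velocity field

For admissible $u$, the condition $T^u_\sharp\mu=\nu$ is the Monge–Ampère equation

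$$
\mathcal M(u):=(\nu\circ T^u)\det\mathrm dT^u=\mu. \tag{5.1}
$$

### 5.1 An a priori estimate

The next proposition bounds the Hessian of a solution and, at the same time, keeps the solution away from conjugate points.

**Proposition 5.1.** *Let Assumption 2.1 hold, and let $u\in C^4(M)$ be an admissible solution of (5.1). Then*

$$
|\nabla^2u|\le C,\qquad C^{-1}\le w\le C,
$$

*and the graph of $\nabla u$ lies in a compact set $\mathcal K\subset\mathcal P_0$. Both $C$ and $\mathcal K$ depend only on $M,\varepsilon,L_1,L_2$.*

*Proof.* Constants in this proof may depend on $M,\varepsilon,L_1,L_2$.

**Step 1: the equation.** By (3.3) and $\mathsf S=GB$, equation (5.1) is

$$
\log\det w+\log\det(aB)=\Gamma(x,\nabla u). \tag{5.2}
$$

Here $a$ is evaluated at $\nabla u$, the matrix $B$ is evaluated at $(x,V(\nabla u))$, and

$$
\Gamma(x,p)=\log\frac{\mu(x)}{\nu(\exp_xV(p))}-\log\det DV(p)-\log\det G(x,V(p))+d\log a(p).
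$$

By Lemma 3.1, $\Gamma$ has $C^2$ norm at most $C$ near $\overline{\mathcal P_0}$.

**Step 2: calculus at a maximum of $\Delta u$.** Let $x_0$ maximize $\Delta u$, and put $H=\nabla^2u(x_0)$. Use normal coordinates at $x_0$, and an orthonormal frame $e_1,\dots,e_d$ that is parallel along radial geodesics. In this frame tensors are arrays of functions. At $x_0$, their entrywise Laplacian equals their connection Laplacian.

At $x_0$ we have $\nabla\Delta u=0$ and $\nabla^2\Delta u\le0$. Since $|\nabla u|<1$, commuting covariant derivatives gives

$$
|\Delta\nabla u|\le C,\qquad \Delta\nabla^2u\le C(1+|H|)\qquad\text{at }x_0. \tag{5.3}
$$

For a $C^2$ function $\phi(x,p)$, the chain rule therefore yields, at $x_0$,

$$
\Big|\Delta\big[\phi(x,\nabla u)\big]-\sum_{j=1}^dD_p^2\phi[He_j,He_j]\Big|\le C\|\phi\|_{C^2}(1+|H|). \tag{5.4}
$$

The constants are uniform in $x_0$ because $M$ is compact.

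Take vectors $\xi,\zeta$ with constant coefficients in the frame, such that $\xi=B\zeta$ at $x_0$. Since $|\xi|\le|\zeta|$, the function $\Psi(\cdot,\cdot;\xi,\zeta)$ has $C^2$ norm at most $C|\zeta|^2$ near $\overline{\mathcal P_0}$. By Proposition 4.2 and (5.4), there is $C_1\ge1$ such that $|H|\ge C_1$ implies

$$
\Delta\big[\Psi(x,\nabla u;\xi,\zeta)\big]\le-\frac{c_0}2|H|^2|\zeta|^2\qquad\text{at }x_0. \tag{5.5}
$$

**Step 3: a bound on $H$.** Suppose that $|H|\ge C_1$, where $C_1$ may be enlarged below. All quantities in this step are evaluated at $x_0$.

Given $\xi$, take $\zeta=B^{-1}\xi$. By (4.2), the function $\Psi-\varepsilon\langle A\xi,\xi\rangle$, evaluated along the graph of $\nabla u$, has a local minimum at $x_0$. So (5.5) and $|\zeta|\ge|\xi|$ give

$$
\Delta\big[A(x,\nabla u)\big]\le-\frac{c_0}{2\varepsilon}|H|^2 .
$$

Together with (5.3), this gives $\Delta w\le-c|H|^2$ if $C_1$ is large enough.

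Concavity of $\log\det$ implies $\Delta\log\det Z\le\operatorname{tr}(Z^{-1}\Delta Z)$ for every positive definite matrix function $Z$. Hence

$$
\Delta\log\det w\le-c|H|^2\operatorname{tr}w^{-1}. \tag{5.6}
$$

For the second term in (5.2), let $\zeta_1,\dots,\zeta_d$ be orthonormal eigenvectors of $B$ at $x_0$, with eigenvalues $\beta_i\in(0,1]$. By the definition of $\Psi$,

$$
\Psi(x,p;\beta_i\zeta_i,\zeta_i)=\langle aB\zeta_i,\zeta_i\rangle+\beta_i\Big(a(K\beta_i-2)+\beta_i(b-a)\langle\omega,\zeta_i\rangle^2\Big).
$$

The expression in the large parentheses has $C^2$ norm at most $C$. By (5.4) and (5.5),

$$
\langle\Delta(aB)\zeta_i,\zeta_i\rangle\le\Big(-\frac{c_0}2+C\beta_i\Big)|H|^2 .
$$

Divide by $a\beta_i$ and sum over $i$. Since $c\le a\le1$ on $\mathcal P_0$, we get

$$
\Delta\log\det(aB)\le|H|^2\big(C-c\operatorname{tr}B^{-1}\big). \tag{5.7}
$$

On the other hand, (5.4) gives $\Delta[\Gamma(x,\nabla u)]\ge-C|H|^2$. Taking the Laplacian of (5.2) and using (5.6) and (5.7), we conclude that

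$$
\operatorname{tr}w^{-1}+\operatorname{tr}B^{-1}\le C .
$$

The bound on $B^{-1}$ gives $|A|\le C$ by (3.1), and $\det w\le C$ by (5.2). All eigenvalues of $w$ are bounded below, so $w\le C$. Hence $|H|=|w-A|\le C$.

**Step 4: global bounds.** Whether or not $|H|\ge C_1$, we have shown that $\max\Delta u\le C$. Admissibility and (3.2) give $\nabla^2u>-A\ge-K/\varepsilon$ everywhere. It follows that $|\nabla^2u|\le C$ and $w\le C$ on $M$.

In turn, $A>-\nabla^2u\ge-C$ along the graph of $\nabla u$, and (3.2) supplies the compact set $\mathcal K$. Finally, (5.2) and $aB\le1$ give $\det w\ge c$. Together with $w\le C$, this bounds $w$ from below. ∎

### 5.2 Existence

We can now prove the main result. Note that $\varepsilon_0$ does not depend on the densities.

**Theorem 5.2.** *Let $M$ be a closed connected Riemannian manifold, let $0<\varepsilon\le\varepsilon_0(M)$, and let $\mu,\nu$ satisfy Assumption 2.1. Then there is exactly one admissible potential $u$ with $\int_Mu=0$ and $T^u_\sharp\mu=\nu$. The field $f=f^u$ satisfies*

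$$
\partial_tf+\nabla_ff=0,\qquad X_f(x,t)=\exp_x\big(tf(x,0)\big),\qquad X_f(\cdot,1)_\sharp\mu=\nu,
$$

*and*

$$
\|u\|_{C^{k+2,\alpha}(M)}+\|f\|_{C^{k+1,\alpha}(M\times[0,1])}\le C(M,\varepsilon,k,\alpha,L_1,L_2). \tag{5.8}
$$

*The diffeomorphism $T^u$ is the optimal map for the cost $\varepsilon\log\cosh(\operatorname{dist}/\varepsilon)$. If $\mu$ and $\nu$ are smooth, so are $u$ and $f$.*

*Proof.* **Step 1: higher estimates.** First let $\mu,\nu$ be smooth. An admissible $C^{2,\alpha}$ solution with mean zero is smooth by Theorem A.1. It satisfies $|u|\le r_M$, because $|\nabla u|<1$.

By Proposition 5.1, equation (5.2) is uniformly elliptic at $u$, and its coefficients are evaluated in a fixed compact subset of the open set $\mathcal P$. In local coordinates it has the form required by Theorem A.1. That theorem gives the bound on $u$ in (5.8).

**Step 2: the continuity method.** Put $\mu_\theta=(1-\theta)\nu+\theta\mu$. These densities satisfy Assumption 2.1 with the same constants. Let $\Theta$ be the set of $\theta\in[0,1]$ for which $\mathcal M(u)=\mu_\theta$ has an admissible $C^{2,\alpha}$ solution with mean zero. Then $0\in\Theta$, with $u=0$.

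The set $\Theta$ is closed. Indeed, Step 1 gives compactness of the solutions in $C^{2,\alpha}$, and Proposition 5.1 shows that their limits are admissible.

To see that $\Theta$ is open, note that $\mathcal M(u)$ is a smooth function of $(x,\nabla u,\nabla^2u)$. By Proposition 3.3 and a change of variables, $\int_M\mathcal M(u)=1$ for every admissible $u$. So $\mathcal M$ is a $C^1$ map from the admissible $C^{2,\alpha}$ functions with mean zero to the $C^{0,\alpha}$ functions with integral one. By (3.3), its derivative is

$$
\varphi\mapsto\mathcal M(u)\operatorname{tr}(w^{-1}\nabla^2\varphi)+\langle Y,\nabla\varphi\rangle
$$

for a $C^{0,\alpha}$ vector field $Y$.

As an operator from $C^{2,\alpha}$ to $C^{0,\alpha}$, this derivative is elliptic and Fredholm of index zero. Its kernel consists of the constants, by the strong maximum principle. Its range therefore has codimension one. The range is contained in the functions with mean zero, so it equals that space. The inverse function theorem now shows that $\Theta$ is open. Hence $1\in\Theta$.

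**Step 3: finite smoothness.** For general $\mu,\nu$, mollify in charts and normalize. This gives smooth probability densities that converge uniformly to $\mu,\nu$ and satisfy Assumption 2.1 with constants $CL_1$ and $L_2/2$. The corresponding potentials are bounded in $C^{k+2,\alpha}$. A subsequence converges in $C^2$ to a function $u$ with the same bound. By Proposition 5.1, $u$ is admissible, and it solves (5.1).

**Step 4: uniqueness and the velocity field.** By Proposition 3.3, any two solutions induce the same optimal coupling, and hence the same continuous map $T$. The same proposition identifies $V(\nabla u(x))$ as the initial velocity of the unique minimizing geodesic from $x$ to $T(x)$. This determines $\nabla u$, and therefore $u$.

It remains to bound $f$. The maps $(x,t)\mapsto(T^u_t(x),t)$ and $(x,t)\mapsto\partial_tT^u_t(x)$ are bounded in $C^{k+1,\alpha}$. By (2.2), $\mathrm dT^u_t=I+O(t)$. By (3.4) and Proposition 5.1, $\det\mathrm dT^u_t\ge ct^d$. Together these bound $\det\mathrm dT^u_t$ from below on $[0,1]$. The inverse of the first map is thus bounded in $C^{k+1,\alpha}$. Composing it with the second map gives (5.8). ∎

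### 5.3 Regularized solutions

Theorem 5.2 shows that a training objective of the form

$$
\mathrm{KL}\big(X_f(\cdot,1)_\sharp\mu\,\|\,\nu\big)+\int_0^1\!\!\int_M|\partial_tf+\nabla_ff|^2
$$

attains the value zero on every closed connected manifold. The following energy singles out the flow that we constructed:

$$
\mathcal E(f)=\int_M\int_0^1\ell\big(|f(X_f(x,t),t)|\big)\,dt\,\mu(dx).
$$

**Corollary 5.3.** *In the setting of Theorem 5.2, consider all continuous fields that are Lipschitz in space, uniformly in time, and transport $\mu$ to $\nu$. Among them, $f^u$ is the unique minimizer of $\mathcal E$. Its mean path length is at most $W_1(\mu,\nu)+\varepsilon\log2$, where $W_1$ is the 1-Wasserstein distance. It is equivariant under every isometry that preserves both $\mu$ and $\nu$.*

*Proof.* For a competitor $\tilde f$, Jensen's inequality and Proposition 3.3 give

$$
\mathcal E(\tilde f)\ge\int_M\ell\big(\operatorname{dist}(x,X_{\tilde f}(x,1))\big)\,\mu(dx)\ge\int_M\ell\big(\operatorname{dist}(x,T^u(x))\big)\,\mu(dx)=\mathcal E(f^u).
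$$

The function $\ell$ is strictly convex and strictly increasing on $[0,\infty)$. So equality forces almost every trajectory to be a constant-speed minimizing geodesic from $x$ to $T^u(x)$. That geodesic is unique, and continuity gives $\tilde f=f^u$.

The length bound follows from the optimality of $T^u$ and the inequalities $r-\varepsilon\log2\le\ell(r)\le r$.

If an isometry $\sigma$ preserves both densities, then $u\circ\sigma$ is an admissible solution with mean zero. Hence $u\circ\sigma=u$, and each $T^u_t$ commutes with $\sigma$. ∎

**Remark 5.4.** Draw $x\sim\mu$ and join it to $T^u(x)$ by the minimizing geodesic. The velocity of this interpolant is a function of its position and time. The Riemannian flow matching loss for this coupling is therefore zero at $f^u$, and the coupling is a fixed point of rectification.

## 6 Neural network approximation

We approximate the scalar potential rather than the time-dependent field. Every admissible potential generates a straight flow, so the approximation introduces no acceleration and no time discretization error.

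### 6.1 Stability in the potential

**Proposition 6.1.** *Let $u$ be as in Theorem 5.2. There are $\delta_0,C>0$, depending only on $M,\varepsilon,k,\alpha,L_1,L_2$, such that every $\tilde u$ with $\delta=\|\tilde u-u\|_{C^2}\le\delta_0$ is admissible. The density $\tilde\nu=T^{\tilde u}_\sharp\mu$ satisfies*

$$
\|\tilde\nu/\nu-1\|_{L^\infty}\le C\delta,\qquad \mathrm{KL}(\tilde\nu\,\|\,\nu)+\mathrm{KL}(\nu\,\|\,\tilde\nu)\le C\delta^2 .
$$

*Proof.* By Proposition 5.1, the graph of $\nabla u$ lies in a fixed compact subset of the open set $\mathcal P$, and $C^{-1}\le w\le C$. So $\tilde u$ is admissible for small $\delta_0$, and (3.3) gives $|\mathcal M(\tilde u)-\mu|\le C\delta$. A change of variables shows that

$$
\frac{\tilde\nu}{\nu}\big(T^{\tilde u}(x)\big)=\frac{\mu(x)}{\mathcal M(\tilde u)(x)} .
$$

Since $\mu\ge L_2$, this ratio and its reciprocal are both $1+O(\delta)$. Each KL divergence is at most the corresponding $\chi^2$ divergence, which is $O(\delta^2)$. ∎

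### 6.2 Approximation rates

Fix finitely many charts $\kappa_j$ whose images contain $[0,1]^d$ and for which the sets $\kappa_j^{-1}((0,1)^d)$ cover $M$. Fix a smooth partition of unity $\chi_j$ subordinate to this cover. We consider potentials

$$
\tilde u=\sum_j\chi_j\cdot(\Phi_j\circ\kappa_j), \tag{6.1}
$$

where each $\Phi_j:\mathbb R^d\to\mathbb R$ is a tanh network with two hidden layers.

**Theorem 6.2.** *Under the assumptions of Theorem 5.2, there are $C$ and $N_0$ such that the following holds for every integer $N\ge N_0$. Some admissible potential of the form (6.1), with at most $CN^d$ neurons in total, defines a generator*

$$
\tilde T(x)=\exp_x\Big(\varepsilon\operatorname{artanh}\big(|\nabla\tilde u(x)|\big)\frac{\nabla\tilde u(x)}{|\nabla\tilde u(x)|}\Big)
$$

*that is the time-one map of a smooth straight flow and satisfies*

$$
\mathrm{KL}(\tilde T_\sharp\mu\,\|\,\nu)+\mathrm{KL}(\nu\,\|\,\tilde T_\sharp\mu)\le CN^{-2k}\log^4N .
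$$

*The constants may depend on $M$, $\varepsilon$, $k$, the charts and the densities.*

*Proof.* By Theorem 5.2, $u\circ\kappa_j^{-1}\in C^{k+2}([0,1]^d)$. Theorem A.2 provides networks $\Phi_j$ with $O(N^d)$ neurons and $C^2$ error $O(N^{-k}\log^2N)$. Since $\sum_j\chi_j=1$, the product and chain rules give $\|\tilde u-u\|_{C^2}\le CN^{-k}\log^2N$. For large $N$, Propositions 6.1 and 3.3 give the claim. ∎

## 7 Discussion and future work

The discontinuity of quadratic optimal transport does not obstruct straight generative flows. On every closed connected manifold, a different convex penalty on the speed selects a smooth straight flow, and the same penalty works for all pairs of densities. The loss in mean path length, relative to the shortest possible, is at most $\varepsilon\log2$.

Several questions remain. Our constants are not optimized, and the proof gives bounds that grow at least exponentially in $r_M/\varepsilon$. It would be useful to know the largest usable $\varepsilon$ for manifolds that arise in applications. We have not treated manifolds with boundary, noncompact manifolds, or densities less regular than $C^{2,\alpha}$. Finally, our results concern existence and approximation. Whether the convexity in Corollary 4.3 leads to training algorithms with provable guarantees is open.

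## Appendix A. Auxiliary results

We record the published results used above. The first is the classical continued fraction (Olver et al., 2010, §4.39): for $|s|<1$,

$$
\operatorname{artanh}s=\cfrac{s}{1-\cfrac{s^2}{3-\cfrac{4s^2}{5-\cfrac{9s^2}{7-\cdots}}}}. \tag{A.1}
$$

The second is the Evans–Krylov estimate combined with Schauder theory, stated for the concave operator $\log\det$. See Gilbarg and Trudinger (2001, Chapter 6 and §§17.4–17.5) and Caffarelli and Cabré (1995, Chapters 6 and 8).

**Theorem A.1.** *Let $k\ge2$ and $\alpha\in(0,1)$. Suppose that $u\in C^{2,\alpha}$ solves*

$$
\log\det\big(D^2u+E(x,Du)\big)=\phi(x,Du)
$$

*on a ball in $\mathbb R^d$, where $E$ is symmetric and $\lambda\le D^2u+E\le\lambda^{-1}$ for some $\lambda>0$. Suppose that $E$ and $\phi$ are $C^{k,\alpha}$ on a neighborhood of fixed width of the graph of $Du$. Then $u$ is $C^{k+2,\alpha}$ on the concentric ball of half the radius. Its norm there is bounded in terms of $d$, $k$, $\alpha$, $\lambda$, the radius, the width, $\|u\|_{C^2}$, and the $C^{k,\alpha}$ norms of $E$ and $\phi$.*

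The third is a special case of De Ryck et al. (2021, Theorem 5.1).

**Theorem A.2.** *Let $k\ge1$ and $\varphi\in C^{k+2}([0,1]^d)$. There is $C=C(d,k,\varphi)$ such that, for all sufficiently large $N$, some tanh network $\Phi$ with two hidden layers and at most $CN^d$ neurons satisfies*

$$
\|\Phi-\varphi\|_{C^2([0,1]^d)}\le CN^{-k}\log^2N .
$$
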